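\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{D}_{\mathrm{KL}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\tr}{tr}

\title{Optimally Preconditioned Langevin Dynamics with Score-Based Priors for Infinite-Dimensional Nonlinear Bayesian Inverse Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
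\maketitle

\begin{abstract}
Langevin samplers for Bayesian inverse problems on a Hilbert space must be preconditioned. For linear problems with a diagonal Gaussian structure, Baldassari, Garnier, S\o lna and de Hoop found the preconditioner under which all posterior modes relax at the same rate, and they asked for its nonlinear counterpart. We show that such a preconditioner must depend on the state unless the posterior is Gaussian. We construct it for every posterior with finite second moment and a positive continuous density relative to a Gaussian measure. It has spectral gap one, the largest possible for its average noise level. When the log-density is $L$-Lipschitz along the Cameron--Martin space, a second construction, by stochastic localization, gives an optimal preconditioner with dimension-free upper and lower bounds. The sampler then converges in Kullback--Leibler divergence at a rate of order $(1+L)^{-2}$, while the best constant preconditioner may have a rate exponentially small in $L^2$. A score error of uniform size $\delta\lesssim(1+L)^{-3}$, which need not be linear, diagonal or a gradient, causes a bias of at most $8(1+L^2)\delta^2$, uniformly in time. Examples show that the orders of the rate and of the bias cannot be improved.
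\end{abstract}

\section{Introduction}

In an inverse problem governed by a partial differential equation, the unknown is a function, and the Bayesian solution is a posterior measure on a function space \cite{stuart}. A sampler that is defined on that space can be expected to keep its performance when the mesh is refined. Score-based generative models (SGMs) have been formulated at the same level of generality \cite{pid}, so a learned prior can be inserted in the drift of a function-space Langevin diffusion.

Baldassari, Garnier, S\o lna and de Hoop \cite{bgsh} analyzed this sampler for linear problems. Their two main results assume a Gaussian prior, a common eigenbasis for all operators, and a score error that is affine in each coordinate. Their Theorem 3.1 expands the Kullback--Leibler (KL) error of each mode for small diffusion time $\tau$. Their Theorem 4.1 determines, to first order in $\tau$, the preconditioner for which every mode has mean reversion rate one. They also expand the error for product priors, and they leave open the determination of an optimal preconditioner for nonlinear problems.

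The difficulty is that nonlinear forward maps and learned priors produce posteriors with several wells. A constant preconditioner can balance the scales of the coordinates, but it cannot remove a barrier between wells. We therefore let the preconditioner depend on the state. Proposition \ref{prop:basic} shows that the criterion of \cite{bgsh} forces this choice. Our results are as follows.
\begin{itemize}
\item For Lipschitz perturbations of a Gaussian measure, of any size, we construct a bounded and uniformly elliptic preconditioner under which every mode has rate exactly one. It maximizes the spectral gap, and its KL convergence rate is optimal up to a universal factor in the worst case (Theorem \ref{thm:main}).
\item For this preconditioner we prove a non-asymptotic KL bound on the whole function space, for score errors with no diagonal or gradient structure (Theorem \ref{thm:error}). For bounded errors all constants are polynomial in the Lipschitz constant.
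\item An optimal preconditioner exists with no Lipschitz or growth condition on the forward map (Theorem \ref{thm:general}).
\end{itemize}

{\bf Related Work.} For nonlinear problems with a Gaussian prior, \cite{taming} bounds a time-averaged Fisher information, using a constant preconditioner. The recent work \cite{ald} obtains dimension-uniform KL bounds for annealed Langevin dynamics. Its targets are diagonal Gaussian mixtures, its approximate scores are those of misspecified mixtures, and its bound on the annealing bias is inversely proportional to the time horizon. State-dependent preconditioners on function spaces appear in \cite{beskos}, without an optimality theory.

The closest result is that of Cui, Tong and Zahm \cite{ctz}, whose notion of optimality we adopt; see \cite{lelievre} for a related problem on the torus. They show that an optimal preconditioner on $\R^n$ exists if the target has a strictly convex $C^2$ moment map, and that it is then a Stein kernel. This builds on Fathi \cite{fathi} and, in dimension one, on Saumard \cite{saumard}. That existence theorem is finite-dimensional and gives no bound on the preconditioner, no KL rate and no stability under score error. Kolesnikov and Kosov \cite{kk} prove a priori estimates for moment maps as a step towards infinite dimensions. Gw\'o\'zd\'z \cite{gwozdz} proves dimension-free Hessian bounds for Brenier potentials under Lipschitz perturbations. Our constructions use neither moment maps nor optimal transport.

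Our main tool is Eldan's stochastic localization \cite{eldan}, with his original normalization by the covariance. Decomposing a variance along such a process is a standard device \cite{cheneldan}. To our knowledge, the use of the limit of the rescaled covariance as a preconditioner is new, as is the weighted inequality \eqref{eq:hardy}. Brigati and Pedrotti \cite{bp} use a covariance bound like the first one in \eqref{eq:cov} to construct a transport map, and our constant $e^{L^2+4L}$ is the square of its Lipschitz constant. Exponential moment conditions on the score error were introduced by Wibisono and Yang \cite{wy}. Their bounds involve the log-Sobolev constant of the target, which can be exponential in $L^2$ in our setting. An $L^2$ bound on the error alone does not suffice for Langevin dynamics \cite{cao}.

\section{Langevin Posterior Sampling with State-Dependent Preconditioners}\label{sec:setting}

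Let $H$ be a separable Hilbert space. The prior is $\mu\propto e^{-\Phi}\cN(0,C_\mu)$ and the posterior is $\pi\propto e^{-\Psi}\mu$, where $\Psi$ is the negative log-likelihood. For a forward map $\mathcal G$ and Gaussian noise, $\Psi(x)=|y-\mathcal G(x)|^2/(2\sigma^2)$. We assume $\E_\pi\|x\|^2<\infty$ and write $m$ and $\Cov(\pi)$ for the mean and covariance of $\pi$.

An SGM noises the prior by $dX_\tau=-\frac12X_\tau d\tau+\sqrt C\,dW_\tau$, where $C$ is injective and trace-class. The law at time $\tau$ is $\mu_\tau\propto e^{-\Phi_\tau}\cN(0,C_\tau)$, with $C_\tau=e^{-\tau}C_\mu+(1-e^{-\tau})C$. Its score is $S(x,\tau)=-CC_\tau^{-1}x-C\nabla\Phi_\tau(x)$. Given an approximation $S_\theta$ of $S$, the sampler of \cite{bgsh} is
\begin{equation}\label{eq:old}
dX_t=\big[S_\theta(X_t,\tau)-C\nabla\Psi(X_t)\big]dt+\sqrt{2C}\,dW_t .
\end{equation}
We keep $C$ in the noising process and use a field $M(x)$ in the sampler. In finite dimensions, with the exact score at $\tau=0$, this means
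\begin{equation}\label{eq:new}
dX_t=\big[M\nabla\log\pi+\operatorname{div}M\big](X_t)\,dt+\sqrt{2M(X_t)}\,dW_t .
\end{equation}

On $H$ we define \eqref{eq:new} through its Dirichlet form. Let $M$ be a measurable field of nonnegative self-adjoint operators with $\E_\pi\tr M<\infty$. On the space $\cD$ of $C^1$ functions with bounded gradient, set
\[
\cE_M(f,g)=\E_\pi\ip{M\nabla f}{\nabla g},\qquad \cE_M(g)=\cE_M(g,g).
\]
Given an orthonormal basis $(v_j)$, let $\cD_0$ consist of the $C_b^\infty$ functions of finitely many coordinates. Projection, cutoff, mollification and dominated convergence show that $\cD_0$ is dense in $\cD$ for the norm $(\E_\pi g^2+\cE_M(g))^{1/2}$.

We call $M$ a \emph{preconditioner} if $\cE_M$ is closable in $L^2(\pi)$. The closure, with domain $\overline\cD$, generates a symmetric Markov semigroup $T_t$. The law at time $t$ of the sampler started from $\nu_0=r_0\pi$ is $\nu_t=(T_tr_0)\pi$. The spectral gap is $\kappa(M)=\inf_g\cE_M(g)/\Var_\pi(g)$.

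Multiplying $M$ by a constant only rescales time, so a normalization is needed. Linear test functions give
\begin{equation}\label{eq:lower}
\kappa(M)\Cov(\pi)\preceq\E_\pi M .
\end{equation}
Following \cite{ctz}, we call $M$ \emph{optimal} if
\begin{equation}\label{eq:opt}
\E_\pi M=\Cov(\pi)\qquad\text{and}\qquad\Var_\pi(g)\le\cE_M(g)\quad\text{for all }g\in\cD .
\end{equation}
By \eqref{eq:lower}, an optimal $M$ has gap one, and no preconditioner with the same value of $\E_\pi\tr M$ has a larger gap. The next proposition relates \eqref{eq:opt} to the criterion of \cite{bgsh}. It is proved in Appendix \ref{app:basic}.

\begin{proposition}\label{prop:basic}
A field $M$ satisfying \eqref{eq:opt} is a preconditioner. It satisfies $\chi^2(\nu_t\|\pi)\le e^{-2t}\chi^2(\nu_0\|\pi)$, and every mode $\ell_h(x)=\ip h{x-m}$ has mean reversion rate one:
\begin{equation}\label{eq:modes}
T_t\ell_h=e^{-t}\ell_h\qquad\text{for all }h\in H .
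\end{equation}
If \eqref{eq:modes} holds for a constant preconditioner, then $\pi$ is Gaussian.
\end{proposition}

Thus, for an optimal $M$, the drift in \eqref{eq:new} equals $-(x-m)$.

\section{Optimal Preconditioning in the Lipschitz Setting}\label{sec:main}

\begin{assumption}\label{ass:lip}
The posterior is $\pi\propto e^{-U}\cN(m_0,\Sigma)$, where $\Sigma$ is injective and trace-class, $U:H\to\R$ is Borel, and $|U(x+\Sigma^{1/2}h)-U(x)|\le L\|h\|$ for all $x,h\in H$.
\end{assumption}

For a bounded linear forward map $A$ with Gaussian noise, we take
\begin{equation}\label{eq:Sigma}
\Sigma=[C_\mu^{-1}+\sigma^{-2}A^\top A]^{-1},\qquad U=\Phi .
\end{equation}
Since $\Sigma\preceq C_\mu$, we may take $L=\sup\|C_\mu^{1/2}\nabla\Phi\|$ for every $A$, $\sigma$ and $y$. For a nonlinear problem we take $\Sigma=C_\mu$ and $U=\Phi+\Psi$. This covers bounded Lipschitz forward maps with Gaussian noise, and all Lipschitz forward maps with Laplace or Student noise. No convexity, smallness or product structure is required. We set
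\[
\Lambda=e^{L^2+4L},\qquad\rho=75(1+L)^2 .
\]

\begin{theorem}\label{thm:main}
Under Assumption \ref{ass:lip}, $\pi$ has an optimal preconditioner $M(x)=\Sigma^{1/2}N(x)\Sigma^{1/2}$ with the following properties.
\begin{itemize}
\item[(i)] Almost surely $(1+3L)^{-2}I\preceq N\preceq\Lambda I$. Moreover, $\E_\pi\|N-I\|_{\mathrm{HS}}^2\le2\Lambda L^2$.
\item[(ii)] For $g\in\overline\cD$, $\Ent_\pi(g^2)\le\rho\,\cE_M(g)$. Hence $\KL(\nu_t\|\pi)\le e^{-4t/\rho}\,\KL(\nu_0\|\pi)$.
\item[(iii)] For $g\in\overline\cD$, with $\|N\|$ the operator norm,
\begin{equation}\label{eq:hardy}
\big(\E_\pi[g^2\|N\|]\big)^{1/2}\le\sqrt{2+2L^2}\,\Big(|\E_\pi g|+3(1+L)^2\,\cE_M(g)^{1/2}\Big).
\end{equation}
\end{itemize}
\end{theorem}

The proof is in Appendix \ref{app:main}. We describe here the form of $M$. Draw $X$ from a finite-dimensional marginal of $\pi$ and reveal it gradually through Gaussian observations. At each instant, let the covariance of the observation noise be the current conditional covariance $V_t$ of $X$. Then $e^tV_t$ is a bounded martingale, and the preconditioner of the marginal is
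\begin{equation}\label{eq:form}
M(x)=\E\Big[\lim_{t\to\infty}e^tV_t\ \Big|\ X=x\Big].
\end{equation}
The preconditioner on $H$ is a weak limit of these fields. Some comments follow.
\begin{itemize}
\item The truncated problems satisfy the theorem with the same constants, so the guarantees are discretization-invariant.
\item For $L=0$ we obtain $M=\Sigma$. Apply this to the Gaussian stationary law of \eqref{eq:old} computed in \cite[Proposition 3.1]{bgsh}, whose covariance $\check v(\tau)$ depends on $C$ and on the score error. The requirement $M=C$ becomes $C=\check v(\tau)$. This is the equation solved to first order in \cite[Theorem 4.1]{bgsh}.
\item By (i), $N(x)-I$ is Hilbert--Schmidt. The Gaussian choice $\Sigma$ therefore remains correct at fine scales.
\item The field $N$ must be exponentially large on a high barrier (Section \ref{sec:illustrations}). Inequality \eqref{eq:hardy} says that, relative to the Dirichlet form, it still acts as a weight of polynomial size. This is the key to the error analysis.
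\item Any preconditioner $M'\succeq cM$ has gap at least $c$ and the same stationary law. Approximating $M$ in \eqref{eq:new} therefore affects only the speed.
\end{itemize}

\section{Error Analysis for General Score Errors}\label{sec:error}

Let $M$ be the preconditioner of Theorem \ref{thm:main}. In \eqref{eq:new}, replace the logarithmic gradient $C^{-1}S(\cdot,0)$ of the prior by its learned version $C^{-1}S_\theta(\cdot,\tau)$. We assume that the normalized error
\[
\eps(x)=\Sigma^{1/2}C^{-1}\big[S_\theta(x,\tau)-S(x,0)\big]
\]
defines a measurable $H$-valued map. It includes both the network error and the effect of $\tau>0$. The drift becomes $-(x-m)+\Sigma^{1/2}N\eps$. The law $\check\nu_t=r_t\pi$ of the learned sampler is defined by the weak Fokker--Planck equation
\begin{equation}\label{eq:FP}
\frac d{dt}\E_\pi[r_tg]=-\cE_M(r_t,g)+\E_\pi\big[r_t\ip{N\eps}{\Sigma^{1/2}\nabla g}\big],\qquad g\in\overline\cD ,
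\end{equation}
with $r\in C([0,\infty);L^2(\pi))\cap L^2_{\mathrm{loc}}([0,\infty);\overline\cD)$.

\begin{assumption}\label{ass:err}
The error can be written as $\eps=\eps_1+\eps_2$, where
\[
\delta_1:=\operatorname*{ess\,sup}\|\eps_1\|\le\frac1{51(1+L)^3},\qquad
\delta_2:=\Big(\frac{\log\E_\pi e^{144\rho\ip{N\eps_2}{\eps_2}}}{144\rho}\Big)^{1/2}\le\frac1{12}.
\]
\end{assumption}

\begin{theorem}\label{thm:error}
Under Assumptions \ref{ass:lip} and \ref{ass:err}, equation \eqref{eq:FP} has a unique solution for every probability density $r_0\in L^2(\pi)$. Each $r_t$ is a probability density, and for all $t\ge0$,
\begin{equation}\label{eq:errbound}
\KL(\check\nu_t\|\pi)\le\chi^2(\check\nu_t\|\pi)\le e^{-t}\chi^2(\check\nu_0\|\pi)+8(1+L^2)\,\delta_1^2+4\delta_2^2 .
\end{equation}
There is a unique stationary law $\check\pi=\check r\pi$ with $\check r\in\overline\cD$. It satisfies $\KL(\check\pi\|\pi)\le8(1+L^2)\delta_1^2+4\delta_2^2$, and $\|r_t-\check r\|_{L^2(\pi)}\le e^{-3t/4}\|r_0-\check r\|_{L^2(\pi)}$.
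\end{theorem}

For regular priors, the dependence on $\tau$ can be made explicit.

\begin{corollary}\label{cor:tau}
Let $\Phi\in C^3(H)$ have bounded derivatives of orders one to three. Suppose that the problem is linear, with $\Sigma$ as in \eqref{eq:Sigma}, or that $\Psi$ is Lipschitz and $\Sigma=C_\mu$. Let $C$ and $C_\mu$ have a common eigenbasis, with eigenvalues $\lambda_j$ and $\mu_j$, and put $p_j=\lambda_j/\mu_j$. Assume that the network error $\eps_1=\Sigma^{1/2}C^{-1}(S_\theta-S)(\cdot,\tau)$ satisfies the first bound of Assumption \ref{ass:err}.

If $\sum_j(p_j-1)^2<\infty$, there are $K,\tau_0>0$, independent of the network, such that
\[
\KL(\check\pi\|\pi)\le8(1+L^2)\delta_1^2+K\tau^2\qquad\text{for }\tau\le\tau_0 .
\]
If $\sum_j(p_j-1)^2=\infty$, the measure $e^{-\Psi}\mu_\tau$ targeted by the exact score is singular with respect to $\pi$ for every $\tau>0$.
\end{corollary}

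Both results are proved in Appendix \ref{app:error}. They compare with \cite{bgsh} as follows.
\begin{itemize}
\item If $\eps=\Sigma^{1/2}\nabla u$ with $e^u\in\overline\cD$, then $\check\pi\propto e^u\pi$. This law does not depend on the preconditioner, so for gradient errors our stationary bounds also apply to \eqref{eq:old}.
\item The setting of \cite[Theorem 3.1]{bgsh} has $L=0$ and $\ip\eps{v_j}=-(\alpha_j\xi_j+\beta_j)$, where $\xi_j$ are the standardized posterior coordinates. There
\[
\KL(\check\pi\|\pi)=\frac12\sum_j\Big[\log(1+\alpha_j)-\frac{\alpha_j}{1+\alpha_j}+\frac{\beta_j^2}{(1+\alpha_j)^2}\Big].
\]
When $\sum_j(\alpha_j^2+\beta_j^2)$ is small, both this quantity and $\delta_2^2$ (with $\eps_1=0$) are comparable to it. Theorem \ref{thm:error} then loses only a universal factor. The term $\beta_j^2$ contains the posterior variance of the mode as a factor. That factor is absent from the expansion in \cite{bgsh}, whose Gaussian KL formula has variances in place of standard deviations.
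\item The conditions of \cite[Remark 3.1]{bgsh} for a finite global error need the additional hypothesis $\sum_j(p_j-1)^2<\infty$. They hold for the exact score with $C=2C_\mu$, where the error is infinite.
\end{itemize}

\section{Sampling with General Forward Maps}\label{sec:general}

Many forward maps are continuous but not globally Lipschitz, and some priors have no Gaussian reference measure. An optimal preconditioner still exists in these cases. Let $\Pi_n$ be the projection onto the span of $v_1,\dots,v_n$.

\begin{assumption}\label{ass:gen}
The target is $\pi=f\eta$ with $\E_\pi\|x\|^2<\infty$. Under $\eta$, the coordinates $\ip x{v_j}$ are independent and have positive Lebesgue densities. There is a separable Banach space $E$, continuously embedded in $H$ and containing every $v_j$, such that $\eta(E)=1$ and $\|x-\Pi_nx\|_E\to0$ almost surely. The function $f:E\to(0,\infty)$ is lower semicontinuous.
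\end{assumption}

\begin{theorem}\label{thm:general}
Under Assumption \ref{ass:gen}, $\pi$ has an optimal preconditioner. In particular, the spectral gap is one and all modes have mean reversion rate one.
\end{theorem}

The construction is given in Appendix \ref{app:general}.
\begin{itemize}
\item With $E=H$, the theorem covers continuous $\Phi$ and $\Psi$, with a Gaussian or a Besov reference measure. With $E$ a space of continuous functions, it covers elliptic coefficient problems with log-normal priors. There the Karhunen--Lo\`eve series converges in $E$ by the It\^o--Nisio theorem.
\item The target may be a learned posterior. The non-Gaussian stationary laws of \cite[Section 5]{bgsh} are products of one-dimensional densities times a Gaussian likelihood, so they are covered when their second moment is finite. The preconditioner then depends on both the forward map and the score error, and it is exact for every $\tau$.
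\end{itemize}

\section{Illustrations}\label{sec:illustrations}

Three examples show that the dependence on $L$ has the right order. Let $(s_j,v_j)$ be the eigenpairs of $\Sigma$, take $m_0=0$, and put $\xi_j=\ip x{v_j}/\sqrt{s_j}$. The test functions below are Lipschitz functions of finitely many coordinates, and they belong to $\overline\cD$ by mollification.

{\bf Two wells.} Let $U=-\log\cosh(L\xi_1)$ with $L\ge1$, so that $\xi_1\sim\frac12\cN(-L,1)+\frac12\cN(L,1)$. Then $\pi(|\xi_1|\le1)\le\frac12e^{-(L-1)^2/2}$. Testing with $\xi_1$ clipped to $[-1,1]$, whose variance is at least $\frac12$, gives for every preconditioner $M'$
\[
\kappa(M')\le e^{-(L-1)^2/2}\,\operatorname*{ess\,sup}\ip{M'v_1}{v_1}/s_1 .
\]
A constant preconditioner with trace at most $\tr\Cov(\pi)$ therefore has gap at most $(L^2+\tr\Sigma/s_1)e^{-(L-1)^2/2}$, while ours has gap one. It also follows that $\Lambda$ cannot be replaced by anything smaller than $e^{(L-1)^2/2}$.

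Now take the constant error $\eps=\delta v_1$. For any preconditioner, the learned sampler is reversible for $\check\pi\propto e^{\delta\xi_1}\pi$, and $\KL(\check\pi\|\pi)=\frac12(1+L^2)\delta^2+o(\delta^2)$. The factor $1+L^2$ in \eqref{eq:errbound} is thus unavoidable.

{\bf One narrow well.} For $U=L|\xi_1|$, the variance of $\xi_1$ is at most that of the Laplace law, $2/L^2$. Hence $\E_\pi\ip{Nv_1}{v_1}\le2/L^2$ for every optimal preconditioner. This matches the order of the lower bound in Theorem \ref{thm:main}(i).

{\bf Many wells.} Let $s_1=\dots=s_d=1$ and $\sum_{j>d}s_j\le1$. Choose a maximal $8\sqrt d$-separated set $a_1,\dots,a_J$ in the ball of radius $16\sqrt d$ of $\R^d$. Comparing volumes gives $J\ge2^d$. The uniform mixture $\pi$ of the measures $\cN(a_k,\Sigma)$ satisfies Assumption \ref{ass:lip} with $L=16\sqrt d$, and $\tr\Cov(\pi)\le258d$.

Let $g_k$ be $2-|\Pi_dx-a_k|/(2\sqrt d)$ clipped to $[0,1]$. The sets $\{g_k>0\}$ are disjoint. If $\E_\pi\tr M'\le\tr\Cov(\pi)$, then $\sum_k\cE_{M'}(g_k)\le258d/(4d)\le65$. The numbers $w_k=\E_\pi g_k^2$ are at least $3/(4J)$ by Markov's inequality. Their sum is at most one, so at least half of them are at most $2/J$. Therefore
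\[
\sum_k\Ent_\pi(g_k^2)\ge-\frac1e+\sum_kw_k\log\frac1{w_k}\ge\frac38\log\frac J2-\frac1e .
\]
For large $d$, the log-Sobolev constant of every such $M'$ is at least a universal multiple of $L^2$. So the rate in Theorem \ref{thm:main}(ii) is optimal up to a universal factor.

\section{Discussion and Future Work}

The uniform relaxation of modes obtained in \cite{bgsh} for Gaussian linear problems can be achieved for nonlinear problems and multimodal priors, once the preconditioner depends on the state. In the Lipschitz setting, a single field has the best spectral gap and, up to universal factors in the worst case, the best KL rate and the least sensitivity to bounded score errors.

These results concern the law of a continuous-time dynamics. They do not bound the cost of computing $M$, which involves conditional covariances of the target and may be as hard as sampling it. We have not shown that $M$ is continuous, or that the whole sequence of truncated fields converges. The quantitative bounds are proved only under Assumption \ref{ass:lip}.

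Regularity of $M$ would open the way to an analysis of time discretization. Another question is whether \eqref{eq:form} can be learned by regression, since $V_t$ is the Jacobian of a denoiser in its natural parameter.

\begin{thebibliography}{99}\small
\bibitem{as} S. Aida and I. Shigekawa. Logarithmic Sobolev inequalities and spectral gaps: perturbation theory. \emph{J. Funct. Anal.}, 126, 1994.
\bibitem{bgl} D. Bakry, I. Gentil, and M. Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem{bgsh} L. Baldassari, J. Garnier, K. S\o lna, and M. V. de Hoop. Preconditioned Langevin dynamics with score-based generative models for infinite-dimensional linear Bayesian inverse problems. arXiv:2505.18276, 2025.
\bibitem{ald} L. Baldassari, J. Garnier, K. S\o lna, and M. V. de Hoop. Dimension-free multimodal sampling via preconditioned annealed Langevin dynamics. arXiv:2602.01449, 2026.
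\bibitem{taming} L. Baldassari, A. Siahkoohi, J. Garnier, K. S\o lna, and M. V. de Hoop. Taming score-based diffusion priors for infinite-dimensional nonlinear inverse problems. arXiv:2405.15676, 2024.
\bibitem{beskos} A. Beskos, M. Girolami, S. Lan, P. E. Farrell, and A. M. Stuart. Geometric MCMC for infinite-dimensional inverse problems. \emph{J. Comput. Phys.}, 335, 2017.
\bibitem{brezis} H. Brezis. \emph{Functional Analysis, Sobolev Spaces and Partial Differential Equations}. Springer, 2011.
\bibitem{bp} G. Brigati and F. Pedrotti. Heat flow, log-concavity, and Lipschitz transport maps. arXiv:2404.15205, 2024.
\bibitem{cao} D. Y. Cao, A. Y. Chen, K. Sridharan, and Y. Wu. On the robustness of Langevin dynamics to score function error. arXiv:2603.11319, 2026.
\bibitem{cheneldan} Y. Chen and R. Eldan. Localization schemes: a framework for proving mixing bounds for Markov chains. In \emph{FOCS}, 2022.
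\bibitem{ctz} T. Cui, X. Tong, and O. Zahm. Optimal Riemannian metric for Poincar\'e inequalities and how to ideally precondition Langevin dynamics. arXiv:2404.02554, 2024.
\bibitem{eldan} R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.}, 23, 2013.
\bibitem{fathi} M. Fathi. Stein kernels and moment maps. \emph{Ann. Probab.}, 47, 2019.
\bibitem{gr} L. Goldstein and G. Reinert. Stein's method and the zero bias transformation with application to simple random sampling. \emph{Ann. Appl. Probab.}, 7, 1997.
\bibitem{gwozdz} M. Gw\'o\'zd\'z. Caffarelli estimates under Lipschitz perturbations. arXiv:2609.04052, 2026.
\bibitem{kk} A. V. Kolesnikov and E. D. Kosov. Moment measures and stability for Gaussian inequalities. arXiv:1801.00140.
\bibitem{lelievre} T. Leli\`evre, G. A. Pavliotis, G. Robin, R. Santet, and G. Stoltz. Optimizing the diffusion coefficient of overdamped Langevin dynamics. arXiv:2404.12087, 2024.
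\bibitem{ouhabaz} E. M. Ouhabaz. \emph{Analysis of Heat Equations on Domains}. Princeton University Press, 2005.
\bibitem{pid} J. Pidstrigach, Y. Marzouk, S. Reich, and S. Wang. Infinite-dimensional diffusion models. \emph{J. Mach. Learn. Res.}, 25, 2024.
\bibitem{saumard} A. Saumard. Weighted Poincar\'e inequalities, concentration inequalities and tail bounds related to Stein kernels in dimension one. \emph{Bernoulli}, 25, 2019.
\bibitem{stuart} A. M. Stuart. Inverse problems: a Bayesian perspective. \emph{Acta Numerica}, 19, 2010.
\bibitem{wy} A. Wibisono and K. Y. Yang. Convergence in KL divergence of the inexact Langevin algorithm with application to score-based generative models. arXiv:2211.01512, 2022.
\end{thebibliography}

\appendix

\section{Proof of Proposition \ref{prop:basic}}\label{app:basic}

The quadratic form $\cE_M-\Var_\pi$ is nonnegative on $\cD$ and vanishes at $\ell_h$. As in \cite[Theorem 3.2]{ctz}, the Cauchy--Schwarz inequality for this form gives the Stein identity
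\begin{equation}\label{eq:stein}
\cE_M(\ell_h,g)=\E_\pi[\ell_hg],\qquad g\in\cD .
\end{equation}
Let $f\in\cD_0$ and let $g\in\cD$ be bounded. Apply \eqref{eq:stein} to $h=v_j$ and $g\,\partial_jf$, and sum over $j$. This gives
\begin{equation}\label{eq:gen}
\cE_M(f,g)=-\E_\pi[g\,\mathcal Lf],\qquad\mathcal Lf=\tr(M\nabla^2f)-\ip{x-m}{\nabla f}\in L^1(\pi).
\end{equation}
Suppose that $g_k\in\cD$, $g_k\to0$ in $L^2(\pi)$ and $M^{1/2}\nabla g_k\to\zeta$ in $L^2(\pi;H)$. Then $\tanh g_k\to0$ boundedly in probability, and $M^{1/2}\nabla\tanh g_k\to\zeta$. By \eqref{eq:gen}, $\zeta$ is orthogonal to $M^{1/2}\nabla f$ for all $f\in\cD_0$. It also lies in the closure of these fields, so $\zeta=0$. Hence $\cE_M$ is closable.

Identity \eqref{eq:stein} extends to $g\in\overline\cD$, where it is equivalent to \eqref{eq:modes}. The $\chi^2$ bound follows from \eqref{eq:opt} and the spectral theorem.

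Finally, suppose that $M$ is constant and \eqref{eq:modes} holds. Then \eqref{eq:stein} with $g=e^{is\ell_h}$ shows that $\varphi(s)=\E_\pi e^{is\ell_h}$ solves $\varphi'=-s\ip{Mh}h\varphi$. Thus $\pi=\cN(m,M)$. \qed

\section{Proofs of Section \ref{sec:main}}\label{app:main}

Until Section \ref{app:limit} we work on $\R^n$. There $\gamma_n$ is the standard Gaussian measure and $\pi\propto e^{-U}\gamma_n$, with $U$ an $L$-Lipschitz function.

\subsection{Moments of Gaussian Tilts}

For $c\in\R^n$ and $P\succ0$, let $\pi_{c,P}$ have density proportional to $\exp(\ip cx-\frac12\ip{Px}x-U(x))$. Its mean $a$ and covariance $V\succ0$ are smooth functions of $(c,P)$. In this subsection $\E$ refers to $\pi_{c,P}$, and we write
\[
z=x-a,\qquad w=\nabla U-\E\nabla U,\qquad\lambda=\lambda_{\min}(P),\qquad\ell=L/\sqrt\lambda .
\]
Integration by parts gives $Pa=c-\E\nabla U$, and then $\E\operatorname{div}F=\E\ip F{Pz+w}$ for polynomial vector fields $F$.

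Take $F=\ip hz\,k$. Since $\E\ip kw^2\le L^2|k|^2$,
\[
|\ip hk-\ip{Vh}{Pk}|\le L|k|\,\ip{Vh}h^{1/2}.
\]
Choose first $k=P^{-1}h$ and then $h=V^{-1}k$. Solving the two quadratic inequalities gives
\begin{equation}\label{eq:cov}
V\preceq(1+\ell)^2P^{-1},\qquad\ip{V^{-1}k}k^{1/2}\le\ip{Pk}k^{1/2}+L|k| .
\end{equation}
Next take $F=|z|^2z$. With $\varsigma=(\E|z|^4)^{1/4}$ we obtain $\lambda\varsigma^4\le(n+2)\varsigma^2+2L\varsigma^3$, so
\begin{equation}\label{eq:fourth}
(\E|z|^4)^{1/4}\le\sqrt{(n+2)/\lambda}+2L/\lambda .
\end{equation}

\subsection{The Rescaled Covariance Process}

Let $B$ be a Brownian motion with filtration $(\cF_t)$. Eldan's process \cite{eldan} is defined by
\[
dc_t=V_t^{-1}a_t\,dt+V_t^{-1/2}dB_t,\qquad dP_t=V_t^{-1}dt,\qquad c_0=0,\quad P_0=I ,
\]
where $a_t$ and $V_t$ are the mean and covariance of $\pi_t=\pi_{c_t,P_t}$. The coefficients are smooth and $P_t\succeq I$. By \eqref{eq:cov}, $P_t$ and $V_t^{-1}$ have deterministic bounds on bounded time intervals. Also $|a_t|\le|c_t|+L$, so the solution is global.

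It\^o's formula shows that the density $p_t$ of $\pi_t$ satisfies
\begin{equation}\label{eq:dp}
dp_t(x)=p_t(x)\ip{x-a_t}{V_t^{-1/2}dB_t}.
\end{equation}
Such identities can be integrated in $x$ against functions of polynomial growth, because the densities have uniform Gaussian tails while $(c_t,P_t)$ stays in a compact set.

Put $N_t=e^tV_t$. We claim that
\begin{equation}\label{eq:Nt}
(1+3L)^{-2}I\preceq N_t\preceq\Lambda I,\qquad\lambda_t\ge e^t/\Lambda .
\end{equation}
By \eqref{eq:cov}, $P_t'\succeq(1+\ell_t)^{-2}P_t$. The function $\lambda_t$ is locally Lipschitz. Where it is differentiable, $\lambda_t'=\ip{P_t'k}k$ for a corresponding unit eigenvector $k$. Hence $\lambda_t'\ge(1+\ell_t)^{-2}\lambda_t$ almost everywhere. The function $\lambda\mapsto\log\lambda-4L\lambda^{-1/2}-L^2\lambda^{-1}$ has derivative $(1+L/\sqrt\lambda)^2/\lambda$, so
\[
\log\lambda_t-4\ell_t-\ell_t^2\ge t-4L-L^2 .
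\]
This gives $\lambda_t\ge e^t/\Lambda$, and also
\[
\|N_t\|\le e^t(1+\ell_t)^2/\lambda_t\le\Lambda(1+\ell_t)^2e^{-4\ell_t}\le\Lambda .
\]
For the lower bound, fix a unit vector $k$ and let $q=\ip{P_tk}k^{1/2}$. By \eqref{eq:cov}, $2qq'\le(q+L)^2$. Thus $2\log(q+L)+2L/(q+L)$ has time derivative at most one, and
\[
\ip{V_t^{-1}k}k\le(q+L)^2\le e^t(1+L)^2e^{2L/(1+L)}\le e^t(1+3L)^2 .
\]
The last step uses $e^u\le1+2u$ on $[0,1]$. This proves \eqref{eq:Nt}.

\subsection{Optimality}

Let $g$ be linear or in $C_b^\infty$, and set $g_t=\int g\,d\pi_t$ and $b_t=e^t\Cov_{\pi_t}(x,g)$. By \eqref{eq:dp},
\begin{equation}\label{eq:dg}
da_t=e^{-t/2}N_t^{1/2}dB_t,\qquad dg_t=e^{-t/2}\ip{N_t^{-1/2}b_t}{dB_t}.
\end{equation}
By \eqref{eq:Nt}, $a_t$ converges almost surely to a limit $X$. Since $\tr V_t\to0$, we have $g_t\to g(X)$. For bounded $g$, the process $g_t$ is a bounded martingale, so $X\sim\pi$.

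We have $\Cov_{\pi_t}(x,g)=\int xg\,d\pi_t-a_tg_t$. The first term is a local martingale, and $d[a,g]_t=\Cov_{\pi_t}(x,g)\,dt$ by \eqref{eq:dg}. Hence $b_t$ is a local martingale. Taking $g$ linear shows that $N_t$ is a bounded martingale, and we call its limit $N_\infty$.

A Taylor expansion of $g$ at $a_t$, with \eqref{eq:fourth} and \eqref{eq:Nt}, gives
\[
|b_t-N_t\nabla g(a_t)|\le\tfrac12\|\nabla^2g\|_\infty\,e^t\!\int|x-a_t|^3d\pi_t\le K e^{-t/2},
\]
where $K$ is deterministic and depends on $n$, $L$ and $g$. So $b_t$ is a bounded martingale with limit $N_\infty\nabla g(X)$.

Define $N(x)=\E[N_\infty\mid X=x]$. Then $\E_\pi N=N_0=\Cov(\pi)$, and $N$ satisfies the matrix bounds in \eqref{eq:Nt}. The vector $u=N_t^{-1}b_t$ is bounded and $\cF_t$-measurable, so
\begin{align*}
\E\ip{N_t^{-1}b_t}{b_t}&=\E\big[2\ip u{b_t}-\ip{N_tu}u\big]=\E\big[2\ip u{N_\infty\nabla g(X)}-\ip{N_\infty u}u\big]\\
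&\le\E\ip{N_\infty\nabla g(X)}{\nabla g(X)}=\cE_N(g).
\end{align*}
By \eqref{eq:dg} and It\^o's isometry,
\begin{equation}\label{eq:incr}
\E(g_t-g_s)^2\le(e^{-s}-e^{-t})\,\cE_N(g),\qquad0\le s\le t\le\infty .
\end{equation}
The case $s=0$, $t=\infty$ is $\Var_\pi(g)\le\cE_N(g)$.

\subsection{The Weighted Inequality}

Let $\psi(u)=u-1-\log u\ge0$ and $R_t=e^{-t}P_t^{1/2}N_\infty P_t^{1/2}$. We first prove that
\begin{equation}\label{eq:psi}
\E[\tr\psi(R_t)\mid\cF_t]\le L^2 .
\end{equation}
The functional $\tr\psi$ is used in a similar way for transport maps in \cite{kk}.

Let $\mathsf h$ denote differential entropy, and set $Y_t=2\mathsf h(\pi_t)-2\mathsf h(\gamma_n)+nt$. By \eqref{eq:dp}, the drift of $\int p_t\log p_t$ is $\frac12\int\ip{V_t^{-1}(x-a_t)}{x-a_t}\,d\pi_t=n/2$. Thus $Y_t$ is a local martingale. Gaussian laws maximize entropy at fixed covariance, so $Y_t\le\log\det N_t$.

In the other direction, the Gaussian log-Sobolev inequality gives
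\[
2\KL\big(\pi_t\|\cN(P_t^{-1}c_t,P_t^{-1})\big)\le\int\ip{P_t^{-1}\nabla U}{\nabla U}\,d\pi_t\le L^2 .
\]
Writing out the left side and dropping the nonnegative contribution of the mean, we obtain
\[
Y_t\ge nt-\log\det P_t+\tr(P_tV_t)-n-L^2 .
\]
So $Y_t$ is bounded on bounded time intervals and is a true martingale. For $s\ge t$ we then have $Y_t\le\E[\log\det N_s\mid\cF_t]$. By \eqref{eq:Nt} we may let $s\to\infty$, which gives
\[
\E[\log\det R_t\mid\cF_t]\ge-nt+\log\det P_t+Y_t\ge\tr(P_tV_t)-n-L^2 .
\]
Since $\E[\tr R_t\mid\cF_t]=\tr(P_tV_t)$, this proves \eqref{eq:psi}.

On $(0,\Lambda]$ we have $\psi(u)\ge(u-1)^2/(2\Lambda)$. Taking $t=0$ in \eqref{eq:psi} and using Jensen's inequality gives $\E_\pi\|N-I\|_{\mathrm{HS}}^2\le2\Lambda L^2$.

We also have $u\le2\psi(u)+2$ for $u>0$, and $\|N_\infty\|\le e^t\|R_t\|$ because $P_t\succeq I$. Hence
\begin{equation}\label{eq:cond}
\E\big[\|N_\infty\|\mid\cF_t\big]\le(2+2L^2)\,e^t .
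\end{equation}
The growth in \eqref{eq:cond} is exactly compensated by the decay in \eqref{eq:incr}. Let $T=\lceil L^2+4L\rceil$ and write
\[
g(X)=g_0+\sum_{k=0}^{T-1}(g_{k+1}-g_k)+(g_\infty-g_T).
\]
Consider the norm $\|Z\|_*=(\E[Z^2\|N_\infty\|])^{1/2}$. By \eqref{eq:cond}, $\|g_0\|_*^2\le(2+2L^2)(\E_\pi g)^2$. Conditioning on $\cF_{k+1}$ gives
\[
\|g_{k+1}-g_k\|_*^2\le(2+2L^2)e^{k+1}(e^{-k}-e^{-k-1})\cE_N(g)=(2+2L^2)(e-1)\cE_N(g).
\]
For the last term, $\|g_\infty-g_T\|_*^2\le\Lambda e^{-T}\cE_N(g)\le\cE_N(g)$.

Now $T\sqrt{e-1}+1\le\frac32(L^2+4L+1)+1\le3(1+L)^2$. By Jensen's inequality, $\E_\pi[g^2\|N\|]\le\|g(X)\|_*^2$. The triangle inequality therefore gives \eqref{eq:hardy}.

\subsection{The Log-Sobolev Inequality}

We first derive a defective inequality by a perturbation argument of the type in \cite{as}. Write $\pi=f\gamma_n$, so that $|\nabla\log f|\le L$. The Gaussian log-Sobolev inequality applied to $g\sqrt f$ gives
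\[
\Ent_\pi(g^2)=\Ent_{\gamma_n}(g^2f)+\E_\pi[g^2\log f^{-1}]\le4\E_\pi|\nabla g|^2+L^2\E_\pi g^2+\E_\pi[g^2\log f^{-1}].
\]
Recall the entropy inequality
\begin{equation}\label{eq:DV}
\E_\pi[g^2Z]\le\Ent_\pi(g^2)+\E_\pi[g^2]\log\E_\pi e^Z .
\end{equation}
We apply it to $Z=2\log f^{-1}$. By Gaussian concentration, $\E_\pi e^Z=\E_{\gamma_n}[e^U]\,\E_{\gamma_n}[e^{-U}]\le e^{L^2}$. Rearranging gives
\[
\Ent_\pi(g^2)\le8\E_\pi|\nabla g|^2+3L^2\E_\pi g^2 .
\]
Rothaus' lemma \cite[Lemma 5.1.4]{bgl} states that $\Ent_\pi(g^2)\le\Ent_\pi((g-\E_\pi g)^2)+2\Var_\pi(g)$. Using the lower bound on $N$ and $\Var_\pi\le\cE_N$, we conclude that
\[
\Ent_\pi(g^2)\le\big[8(1+3L)^2+3L^2+2\big]\cE_N(g)\le\rho\,\cE_N(g).
\]

\subsection{Proof of Theorem \ref{thm:main}}\label{app:limit}

Let $(s_j,v_j)$ be the eigenpairs of $\Sigma$ and put $\xi_j=\ip{x-m_0}{v_j}/\sqrt{s_j}$. The gradient in the variables $\xi$ is $\Sigma^{1/2}\nabla$. Under $\pi$, the vector $(\xi_1,\dots,\xi_n)$ has law proportional to $e^{-U_n}\gamma_n$, where $e^{-U_n}$ is the Gaussian average of $e^{-U}$ over the other coordinates. By Assumption \ref{ass:lip}, $U_n$ is $L$-Lipschitz. In particular $\E_\pi\xi_j^2\le\Lambda+L^2$, so $\pi$ has a finite second moment.

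Let $N^{(n)}$ be the field constructed above for this marginal, extended by the identity on the other coordinates. Its entries are bounded by $\Lambda$. Along a diagonal subsequence, every entry converges weakly-$*$ in $L^\infty(\pi)$. Testing on finitely supported rational vectors shows that the limits define a self-adjoint operator $N(x)$ with the two-sided bound in (i). Set $M=\Sigma^{1/2}N\Sigma^{1/2}$.

For $i,j\le n$ we have $\E_\pi N^{(n)}_{ij}=\Cov_\pi(\xi_i,\xi_j)$. Hence $\E_\pi M=\Cov(\pi)$. For $g\in\cD_0$, the finite-dimensional forms involve a fixed finite set of entries and converge to $\cE_M(g)$. So the Poincar\'e and log-Sobolev inequalities pass to the limit.

For fixed $k$, the functionals $\E_\pi[g^2\|\Pi_kN\Pi_k\|]$ and $\E_\pi\|\Pi_k(N-I)\Pi_k\|^2_{\mathrm{HS}}$ are convex and continuous in $L^2(\pi)$ as functions of the entries. They are therefore weakly lower semicontinuous. Letting $n\to\infty$ and then $k\to\infty$ gives \eqref{eq:hardy} and the Hilbert--Schmidt bound.

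By density, \eqref{eq:opt} holds, so $M$ is a preconditioner by Proposition \ref{prop:basic}. The inequalities extend to $\overline\cD$ by density and Fatou's lemma. Finally, a log-Sobolev inequality with constant $\rho$ is equivalent to entropy decay at rate $4/\rho$ \cite[Theorem 5.2.1]{bgl}. \qed

\section{Proofs of Section \ref{sec:error}}\label{app:error}

\subsection{Proof of Theorem \ref{thm:error}}

Write $\cE=\cE_M$ and let $r\in\overline\cD$. By \eqref{eq:hardy} and the inequality $3\sqrt2/51\le1/12$,
\[
\big(\E_\pi[r^2\ip{N\eps_1}{\eps_1}]\big)^{1/2}\le\delta_1\sqrt{2+2L^2}\,|\E_\pi r|+\tfrac1{12}\cE(r)^{1/2}.
\]
By \eqref{eq:DV}, Theorem \ref{thm:main}(ii) and \eqref{eq:opt},
\[
\big(\E_\pi[r^2\ip{N\eps_2}{\eps_2}]\big)^{1/2}\le\big(\tfrac1{144}\cE(r)+\delta_2^2\,\E_\pi r^2\big)^{1/2}\le\delta_2|\E_\pi r|+\tfrac16\cE(r)^{1/2}.
\]
Let $\delta=\delta_1\sqrt{2+2L^2}+\delta_2$, and let $-\mathfrak b(r,g)$ denote the right side of \eqref{eq:FP}. The Cauchy--Schwarz inequality gives
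\[
|\mathfrak b(r,g)-\cE(r,g)|\le\big(\delta|\E_\pi r|+\tfrac14\cE(r)^{1/2}\big)\cE(g)^{1/2}.
\]
Thus $\mathfrak b$ is bounded on $\overline\cD$, and
\begin{equation}\label{eq:coer}
\mathfrak b(r,r)\ge\tfrac34\cE(r)-\delta|\E_\pi r|\,\cE(r)^{1/2}\ge\tfrac12\cE(r)-\delta^2(\E_\pi r)^2 .
\end{equation}

The form is therefore coercive after adding a multiple of the $L^2$ inner product. Lions' theorem \cite[Theorem 10.9]{brezis} gives a unique solution of \eqref{eq:FP}, with $\frac d{dt}\E_\pi r_t^2=-2\mathfrak b(r_t,r_t)$. The choice $g=1$ shows that $\E_\pi r_t=1$. By the chain rule, $r^\pm\in\overline\cD$ and $\mathfrak b(r^+,r^-)=0$ for every $r\in\overline\cD$. This implies that the evolution preserves positivity \cite[Theorem 2.6]{ouhabaz}.

By \eqref{eq:coer} and \eqref{eq:opt},
\[
\frac d{dt}\Var_\pi(r_t)\le-\Var_\pi(r_t)+2\delta^2 .
\]
Since $2\delta^2\le8(1+L^2)\delta_1^2+4\delta_2^2$ and $\KL\le\chi^2$, this proves \eqref{eq:errbound}.

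For $u\in\overline\cD$ of mean zero, \eqref{eq:coer} gives $\mathfrak b(u,u)\ge\frac34\cE(u)\ge\frac34\E_\pi u^2$. By the Lax--Milgram theorem, there is a unique $u$ of mean zero such that $\mathfrak b(1+u,g)=0$ for all $g$ of mean zero. As $\mathfrak b(\cdot,1)=0$, the function $\check r=1+u$ is stationary. The same coercivity, applied to $r_t-\check r$, gives the stated contraction. Hence $\check r\ge0$, and the bound on $\KL(\check\pi\|\pi)$ follows by letting $t\to\infty$ in the $\chi^2$ estimate. \qed

\subsection{Proof of Corollary \ref{cor:tau}}

Write $\vartheta_j=(1-e^{-\tau})(p_j-1)$, so that $C_\tau$ has eigenvalues $\mu_j(1+\vartheta_j)$. If $\sum_j\vartheta_j^2=\infty$, Kakutani's theorem shows that $\cN(0,C_\tau)$ and $\cN(0,C_\mu)$ are mutually singular. They dominate $\mu_\tau$ and $\pi$ respectively, which proves the last assertion.

Assume now that $\sum_j(p_j-1)^2<\infty$, so that $(p_j)$ is bounded. Below, $\tau\le1$ and $K$ denotes constants independent of $\tau$ and $x$. Gaussian conditioning gives
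\[
e^{-\Phi_\tau(x)}=\E e^{-\Phi(Gx+\zeta)},\qquad G=e^{-\tau/2}C_\mu C_\tau^{-1},\qquad\zeta\sim\cN(0,\Gamma),\qquad\Gamma=(1-e^{-\tau})CC_\mu C_\tau^{-1}.
\]
Here $\|G-I\|+\tr\Gamma\le K\tau$.

Let $\widetilde\E$ denote expectation after reweighting by $e^{-\Phi(Gx+\zeta)}$. Then $\nabla\Phi_\tau(x)=G\,\widetilde\E\nabla\Phi(Gx+\zeta)$. Since $\Phi$ is Lipschitz, the normalized weight is at most $Ke^{K\|\zeta\|}$, so $\widetilde\E\|\zeta\|^2\le K\tau$. Gaussian integration by parts gives $\widetilde\E\zeta=-\Gamma\,\widetilde\E\nabla\Phi(Gx+\zeta)$, which has norm at most $K\tau$. Expanding $\nabla\Phi$ at $Gx$ with a second-order remainder, and then comparing $Gx$ with $x$, we obtain
\[
\|\nabla\Phi_\tau(x)-\nabla\Phi(x)\|\le K\tau(1+\|x\|).
\]

The part of the error due to $\tau$ is $\eps_2=-\Sigma^{1/2}[(C_\tau^{-1}-C_\mu^{-1})x+\nabla\Phi_\tau-\nabla\Phi]$. Since $\Sigma^{1/2}C_\mu^{-1/2}$ extends to a contraction,
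\[
\|\eps_2(x)\|^2\le K\tau^2Q(x),\qquad Q(x)=1+\|x\|^2+\sum_j(p_j-1)^2\,x_j^2/\mu_j ,
\]
where $x_j$ are the coordinates in the eigenbasis of $C_\mu$. Under $\cN(0,C_\mu)$, $Q-1$ is a summable combination of independent $\chi^2$ variables, so $Q$ has a finite exponential moment. The density of $\pi$ is at most $Ke^{K\|x\|}$, so the same holds under $\pi$ by Cauchy--Schwarz. Using $N\preceq\Lambda I$, we get $\delta_2^2\le K\tau^2$ for small $\tau$. Theorem \ref{thm:error} completes the proof. \qed

\section{Proof of Theorem \ref{thm:general}}\label{app:general}

We spread the variance along segments joining pairs of points, a device familiar from the zero bias construction \cite{gr}. In infinite dimensions, an interior point of the segment between two independent samples generally has a law singular to $\pi$. The main task is therefore to replace independent pairs, with no loss in the constant, by pairs that differ in finitely many coordinates.

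\paragraph{Exhausting $\pi$ by measures with product tails.}
Choose $d_1<d_2<\cdots$ such that $\eta(\|x-\Pi_{d_k}x\|_E>2^{-k-2})\le2^{-k-2}$. For $k\ge2$, let $x_{[k]}=(\Pi_{d_k}-\Pi_{d_{k-1}})x$, and let $D_k$ be the closed $E$-ball of radius $2^{-k}$ in the span of this block. Then $\eta(x_{[k]}\notin D_k)\le2^{-k}$.

For $n\ge1$, the set $K_n=\{\sum_{k>n}z_k:z_k\in D_k\}$ is compact in $E$ and lies in the ball of radius $2^{-n}$. Put $F_0=0$ and
\[
F_n(x)=\Big(\min_{z\in K_n}f(\Pi_{d_n}x+z)\Big)\prod_{k>n}\mathbf 1_{D_k}(x_{[k]}).
\]
The minimum is lower semicontinuous in $\Pi_{d_n}x$, hence measurable. Since $D_{n+1}+K_{n+1}=K_n$, we have $F_n\le F_{n+1}\le f$ almost surely. By the Borel--Cantelli lemma the product equals one for large $n$. Lower semicontinuity of $f$ then gives $F_n\uparrow f$ almost surely.

Let $\zeta_n$ be the law of $x-\Pi_{d_n}x$ under $\eta$, conditioned on $x_{[k]}\in D_k$ for all $k>n$. This event has probability at least $\frac12$, and the blocks remain independent under $\zeta_n$. We can write
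\[
F_n\eta=\alpha_n\otimes\zeta_n,\qquad F_{n-1}\eta=\alpha_n'\otimes\zeta_n ,
\]
where $\alpha_n'\le\alpha_n$ are finite, absolutely continuous measures on $\R^{d_n}$. The measure $J_n=\alpha_n\otimes\alpha_n-\alpha_n'\otimes\alpha_n'$ is nonnegative, symmetric and absolutely continuous.

\paragraph{Reducing to finite-dimensional moves.}
Let $g\in\cD$ depend on finitely many coordinates. By telescoping and monotone convergence,
\[
2\Var_\pi(g)=\sum_n\int J_n(du,du')\iint\big(g(u+z)-g(u'+z')\big)^2\zeta_n(dz)\zeta_n(dz').
\]
The inner double integral equals
\[
\Big(\int\big[g(u+z)-g(u'+z)\big]\zeta_n(dz)\Big)^2+\Var_{\zeta_n}g(u+\cdot)+\Var_{\zeta_n}g(u'+\cdot).
\]
Let $z\sim\zeta_n$, and let $z^{(k)}$ be $z$ with block $k$ resampled. We apply Jensen's inequality to the first term. To the other two we apply the Efron--Stein inequality $\Var\varphi(z)\le\frac12\sum_k\E(\varphi(z)-\varphi(z^{(k)}))^2$. By symmetry of $J_n$,
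\[
2\Var_\pi(g)\le\sum_n\int J_n(du,du')\Big[\E\big(g(u+z)-g(u'+z)\big)^2+\sum_{k>n}\E\big(g(u+z)-g(u+z^{(k)})\big)^2\Big].
\]
The right side has the form $\int(g(x)-g(x'))^2J(dx,dx')$, where $J$ is a countable sum of finite measures on $H\times H$ and does not depend on $g$. Both inequalities are equalities for linear $g$. Hence
\begin{equation}\label{eq:J}
\frac12\int(x-x')\otimes(x-x')\,J(dx,dx')=\Cov(\pi).
\end{equation}

\paragraph{Defining the preconditioner.}
Put $x_t=tx+(1-t)x'$ and, for Borel sets $O\subset H$,
\[
\mathbf M(O)=\frac12\int\!\!\int_0^1\mathbf 1_O(x_t)\,(x-x')\otimes(x-x')\,dt\,J(dx,dx').
\]
By \eqref{eq:J}, this operator-valued measure has total mass $\Cov(\pi)$.

Fix one term of $J$ and $t\in(0,1)$. For some $k$, the points $x$ and $x'$ agree beyond coordinate $d_k$. Their common tail has law $\zeta_k$ and is independent of the earlier coordinates. The first $d_k$ coordinates of $x_t$ have a Lebesgue density, being a surjective linear image of variables that have a joint density. The first $d_k$ coordinates of $\eta$ have a positive density, and $\zeta_k$ is absolutely continuous with respect to the tail of $\eta$. So the law of $x_t$ is absolutely continuous with respect to $\eta$.

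Since $f>0$, it follows that $\mathbf M\ll\pi$. Its entrywise density $M=d\mathbf M/d\pi$ is nonnegative and trace-class almost surely, with $\E_\pi M=\Cov(\pi)$. Finally,
\[
\big(g(x)-g(x')\big)^2\le\int_0^1\ip{\nabla g(x_t)}{x-x'}^2dt ,
\]
so $\Var_\pi(g)\le\cE_M(g)$ on $\cD_0$, and on $\cD$ by density. Thus \eqref{eq:opt} holds, and Proposition \ref{prop:basic} completes the proof. \qed

\end{document}
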